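\documentclass[prl,aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\soft}{sp}

\begin{document}

\title{A Cube-Root Law for Restricted Boltzmann Machines\\ on Smooth Low Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How large must a restricted Boltzmann machine be to model data of low intrinsic dimension?
We answer this, up to subpolynomial factors, for $N$ spins that are independent given a latent point on a manifold of fixed dimension $d$, flat or curved.
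The latent point has a continuous, compactly supported density and acts through bounded, smooth, nondegenerate fields. The weights of the machine are unrestricted.
With $N_h$ hidden units and a weight matrix of rank at most $r$, the best Kullback-Leibler error is at least $cN/[N_h^2\min(N_h,r\log N)]-C$.
For every $\epsilon>0$ it is at most $N^{1+\epsilon}/(rN_h^2)+o(1)$ when $N^\epsilon\le r\le N_h$.
The exponents do not depend on $d$. In particular, $N^{1/3+o(1)}$ hidden units are necessary and sufficient to reach any fixed positive error.
A machine whose rank equals the intrinsic dimension, as in the Coulomb formulation of Decelle and Furtlehner, needs at least of order $\sqrt{N/\log N}$.
\end{abstract}

\maketitle

The restricted Boltzmann machine (RBM)~\cite{Smolensky} is one of the simplest generative models and a common tool of data analysis in the sciences.
It couples $N$ visible spins $s_i=\pm1$ to $N_h$ hidden spins $\sigma_j=\pm1$ through the Gibbs distribution
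\begin{equation}\label{eq:rbm}
Q(s,\sigma)=\frac1Z\exp\Bigl(\sum_{i,j}s_iW_{ij}\sigma_j-\sum_i\eta_is_i-\sum_j\theta_j\sigma_j\Bigr).
\end{equation}
Maximum likelihood training aims to minimize the Kullback-Leibler divergence $\KL(P\Vert Q)$ between the data distribution $P$ and the visible marginal $Q(s)$.
The width $N_h$ has to be chosen beforehand, so one would like to know what accuracy a given width permits.

For arbitrary data, exponentially many hidden units suffice~\cite{LeRoBe}, and the worst-case error bounds of~\cite{MoRaAy} decrease only logarithmically with $N_h$ (see~\cite{Review} for a review).
Some structured targets are much cheaper. These include mixtures of product distributions with disjoint supports~\cite{MoRaAy}, functions of the total magnetization~\cite{Martens,GuHuYa} and ridge functions with small integer coefficients~\cite{ReCo}. The constructions for the last two classes have polynomial size.
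Conversely, exponential lower bounds are known for the inner product function under a restriction on the weights~\cite{Martens}.
These results do not determine the width needed for data that fluctuate around a low dimensional manifold.

Such data were considered by Decelle and Furtlehner~\cite{DeFu}.
Assuming a flat intrinsic space of dimension $d$, they keep only $d$ singular values of $W$ and view each hidden unit as a charged hyperplane in that space.
Training then relaxes to a convex problem, which they solve numerically for $d=1,2$, and which has since been used for pretraining on real datasets~\cite{Bereux}.
Their work raises three questions: how many hyperplanes are needed, what happens when the intrinsic space is curved, and whether anything is lost by discarding the other singular values.

Here we answer these questions for smooth data by proving upper and lower bounds with matching exponents.
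The error is governed by the single combination $rN_h^2$, where $r$ is the rank of $W$.
Dimension and curvature do not change the exponents, and the transverse modes turn out to be useful even when the transverse fluctuations of the data are pure noise.

\paragraph*{Smooth low dimensional data.}\textemdash~For $g\in\R^N$ let $P[g](s)=\prod_ie^{g_is_i}/(2\cosh g_i)$ be the law of independent spins in the fields $g_i$.
Fix a smooth embedded submanifold $\M\subset\R^D$ without boundary, of dimension $d\ge1$, and a continuous probability density $\nu$ on $\M$ with compact support $K$.
Fix also a compact neighbourhood $K'$ of $K$ in $\M$ and a closed cube $\B\subset\R^D$ containing $K'$. None of these depends on $N$.
The data distribution is
\begin{equation}\label{eq:data}
P(s)=\int_{\M}\nu(z)\,P_z(s)\,dz,\qquad P_z=P[h(z)],
\end{equation}
where the smooth map $h:\B\to\R^N$ satisfies two conditions.
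\begin{itemize}
\item[(A1)] For each multi-index $\alpha$, including $\alpha=0$, $|\partial^\alpha h_i(z)|$ is bounded uniformly in $z$, $i$ and $N$.
\item[(A2)] There is $c>0$ such that $|h(z)-h(z')|\ge c\sqrt N\,|z-z'|$ for all $z,z'\in K'$ and all $N$.
\end{itemize}
Here $|\cdot|$ is the Euclidean norm, and (A2) says that distinct latent points give macroscopically distinct states.
We write $m(z)=\tanh h(z)$ for the vector of local magnetizations.

The flat setting of~\cite{DeFu} corresponds to $\M=\R^d$ and $h_i(z)=\sqrt N\sum_\alpha u_i^\alpha z_\alpha$. Both conditions hold when the modes $u^\alpha$ are orthonormal with entries $O(N^{-1/2})$.
Nonlinear fields are also allowed, in the spirit of the hidden manifold model~\cite{Goldt}, and the vectors $h(z)$ may then span a space of unbounded dimension.

\paragraph*{Width, rank and accuracy.}\textemdash~Let $\Er(N_h,r)$ be the infimum of $\KL(P\Vert Q)$ over all machines~(\ref{eq:rbm}) with $N_h$ hidden units and ${\rm rank}\,W\le r$.
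This is the total divergence, not the divergence per spin, and no bound is imposed on weights or biases.

\begin{theorem}\label{th:main}
Let $P$ be as in~(\ref{eq:data}), with (A1) and (A2), and let $N\ge3$.

(a) There are $c,C,\epsilon_0>0$ such that for all $1\le r\le N_h$,
\begin{equation}\label{eq:lower}
\Er(N_h,r)\ge\frac{cN}{\Omega N_h^2}-C,\qquad \Omega=\min(N_h,\,r\log N).
\end{equation}
Moreover, if a machine of this size is within total variation distance $\epsilon_0$ of $P$, then $\Omega N_h^2\ge cN$.

(b) For every $\epsilon>0$, as $N\to\infty$ and uniformly over $N^\epsilon\le r\le N_h$,
\begin{equation}\label{eq:upper}
\Er(N_h,r)\le\frac{N^{1+\epsilon}}{rN_h^2}+o(1).
\end{equation}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:lower}, and part (b) in Appendices~\ref{app:tools} and~\ref{app:upper}. Comparing the two gives the following.

\begin{corollary}\label{cor}
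Under the same assumptions:

(i) If $N_h=\lceil N^{a}\rceil$ and $r=\lceil N^{b}\rceil$ with $0<b\le a$, then $\Er=N^{1-2a-b+o(1)}$ when $2a+b<1$, and $\Er\to0$ when $2a+b>1$.

(ii) For any fixed positive error, the least number of hidden units that achieves it is $N^{1/3+o(1)}$. If the rank is kept bounded, at least $c\sqrt{N/\log N}$ hidden units are needed.

(iii) If $N_h=\lceil N^a\rceil$ with $0<a<1/3$, every machine whose error is within a factor $N^{o(1)}$ of the optimum has rank $N_h^{1-o(1)}$.
\end{corollary}

\paragraph*{Coulomb picture and pilot spins.}\textemdash~The exponents can be understood informally for $d=1$.
In the picture of~\cite{DeFu}, the hidden units build a convex, nearly piecewise linear potential of the magnetization $m$, which must compensate the entropy wherever there are data.
With $N_h$ kinks spread over an interval of order one, a curvature of order $N$ is reproduced with error $N/N_h^2$.

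Now single out $k$ visible spins, which we call pilots, and let $\hat m$ be their magnetization. For a quadratic potential,
\begin{equation}\label{eq:idea}
Nm^2=N(m-\hat m)^2+N\hat m\,(2m-\hat m).
\end{equation}
The last term is a sum of $k$ products of one pilot spin with a linear function of $s$. Each product is computed by one hidden unit locked to that pilot by a large weight.
In the first term, $m-\hat m$ is of order $k^{-1/2}$ on the data. The kinks can therefore be packed into a short window that follows the sample, and the error drops to $N/(kN_h^2)$.
The price is $k$ more units and a rank of order $k$. Taking $k$ proportional to $N_h$ gives $N/N_h^3$.

For general data, a much smaller set of pilots first selects a small patch of the manifold.
On that patch the log-density is approximated by a polynomial in finitely many collective variables. This polynomial is a sum of a bounded number of convex functions of one variable each, which is why $d$ does not enter the exponents.

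The lower bound shows that no other mechanism does substantially better.
When $z$ moves by $\delta$, the field exerted by the hidden layer must follow it, and this requires hidden flips of total energy $N\delta^2$.
In an accurate machine, a unit that takes part in these flips can have very large weights on only $O(\Omega)$ spins.
Such a unit supplies on average a fraction $O(\delta\sqrt\Omega)$ of the required energy.
The machine thus cannot resolve displacements much below $1/(N_h\sqrt\Omega)$, which gives~(\ref{eq:lower}).

\paragraph*{Study cases.}\textemdash~The two intrinsic spaces used in~\cite{DeFu} correspond to $h_i(z)=z$ and $h_i(z)=z_1+(-1)^iz_2$.
Theorem~\ref{th:main} applies to both when the latent point has a continuous, compactly supported density, for instance clusters of fixed positive width or, in the second case, a density on a circle.
Data made only of finitely many point clusters are outside its scope.

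In the first case the efficient machine is explicit. Let $f$ be the fraction of positive spins and $\hat f$ a pilot estimate of it. The analogue of~(\ref{eq:idea}) for the entropy is
\begin{equation}\label{eq:fan}
f\log f=f\log\hat f+\hat f\,\varphi(f/\hat f),\qquad\varphi(t)=t\log t .
\end{equation}
Replacing $\varphi$ by a piecewise linear function produces a fan of charged hyperplanes $f=t_j\hat f$. A second fan accounts for $1-f$. This attains the lower bound up to a constant (Appendix~\ref{app:1d}).

\begin{proposition}\label{prop:1d}
Let $\M=\R$ and $h_i(z)=z$. For large $N$ and $1\le N_h\le N^{1/4}$,
\[
cN/N_h^{3}\le\Er(N_h,N_h)\le CN/N_h^{3}.
\]
\end{proposition}

In the same range, every rank one machine has error at least $cN/(N_h^2\log N)$ by~(\ref{eq:lower}).

\paragraph*{Discussion.}\textemdash~On smooth data the intrinsic dimension does not affect the exponent of the required width.
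Mixture models behave differently: a mixture of product distributions needs at least $cN^{d/2}$ components for the same data (Appendix~\ref{app:prelim}).
This complements the separation of~\cite{MoMo}, which rests on distributions with many modes.

Corollary~\ref{cor} also qualifies the low rank description of~\cite{DeFu}.
That description is convenient for training, but when the width is limited the nearly optimal machines have a rank far above $d$.

Our results concern approximation. The lower bound therefore holds for every training procedure.
The upper bound is a construction from known $h$ and $\nu$, in which no partition function has to be evaluated. It uses large weights, and its constants depend on the data, $d$ and $\epsilon$, so it makes no prediction at moderate $N$.
We do not know whether gradient ascent finds pilot spins by itself, or what the law becomes when the weights are bounded.

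\appendix

\section{Elementary properties of the data}\label{app:prelim}

The positive constants $c,C$ may change from line to line. They depend on $\M,\nu,K',\B$ and the bounds in (A1) and (A2), and in the upper bound also on $\epsilon$. They never depend on $N$ or on the machine.
We assume throughout that $N$ is large, since part (a) for bounded $N$ follows by adjusting constants.
We use the inequalities of Hoeffding and Efron-Stein in their standard forms~\cite{BLM}.

Since the fields are bounded, each value of each spin has probability at least $c$ under $P_z$. For $z,z'\in K'$ we have
\begin{gather}
\log\frac{P_{z'}(s)}{P_z(s)}=\bigl(h(z')-h(z)\bigr)\cdot\bigl(s-m(z)\bigr)-\KL(P_z\Vert P_{z'}),\label{eq:llr}\\
\KL(P_z\Vert P_{z'})\asymp\bigl(h(z')-h(z)\bigr)\cdot\bigl(m(z')-m(z)\bigr)\asymp N|z-z'|^2,\label{eq:metric}
\end{gather}
where $\asymp$ denotes equality up to constant factors. The function $z\mapsto\log P_z(s)$ is $O(N)$ and $CN$-Lipschitz. Hence for $z\in K$ and every $s$,
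\begin{equation}\label{eq:ball}
\int_{|z'-z|\le1/N}P_{z'}(s)\,dz'\ge cN^{-d}P_z(s).
\end{equation}

\begin{lemma}\label{lem:Y}
Fix an integer $p\ge1$ and put $Y(v)=N^{-1/2}\max_{|\alpha|\le p}\sup_{z\in\B}|\partial^\alpha h(z)\cdot v|$.
There is $c>0$, depending also on $p$, such that $\EE\,e^{cY(s-\EE s)^2}\le2$ for every vector $s$ of independent spins.
\end{lemma}

\begin{proof}
Integrating once in each coordinate gives $\sup_\B|F|\le C\sum_{|\beta|\le D}\int_\B|\partial^\beta F|$ for smooth $F$.
So $Y(s-\EE s)$ is at most $C$ times an average, over $z$ and $|\alpha|\le p+D$, of the variables $N^{-1/2}|\partial^\alpha h(z)\cdot(s-\EE s)|$.
Each of these satisfies the claimed bound by (A1) and Hoeffding's inequality. Jensen's inequality concludes.
\end{proof}

\begin{lemma}\label{lem:pi}
There are vectors $e_1,\dots,e_{q_0}\in[-1,1]^N$, with $q_0$ independent of $N$, such that the map $\pi(v)=(e_l\cdot v/N)_{l\le q_0}$ satisfies
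$|\pi(m(z))-\pi(m(z'))|\ge c|z-z'|$ on $K$.
\end{lemma}

\begin{proof}
For $z\ne z'$ in $K$ let $\omega=(z-z')/|z-z'|$ and
\[
e=\frac{m(z)-m(z')}{|z-z'|}=\int_0^1\partial_\omega m\bigl(z'+t(z-z')\bigr)\,dt .
\]
By (A2), $|e|^2\ge cN$. By (A1), the entries of $e$ are uniformly bounded and uniformly Lipschitz in $(z,z',\omega)$.
A fine enough finite net of these triples, independent of $N$, therefore gives vectors $e_l$ such that every $e$ has $e_l\cdot e\ge cN/2$ for some $l$. It remains to rescale the $e_l$ by a constant.
\end{proof}

The bound on mixtures quoted in the Discussion follows. Under any product law, $\pi(s)$ is within $C/\sqrt N$ of its mean with probability at least $0.9$.
A mixture of $N_c$ product laws thus puts $\pi(s)$ in a union of $N_c$ balls of radius $C/\sqrt N$ with probability at least $0.9$.
By Lemma~\ref{lem:pi}, this event has probability at most $0.1+CN_cN^{-d/2}$ under $P$. Total variation distance below $1/2$ forces $N_c\ge cN^{d/2}$.

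\section{Lower bound for arbitrary weights}\label{app:lower}

\begin{proposition}\label{prop:lower}
There are $\epsilon_0,c>0$ with the following property. If $L\ge1$ and a machine of width $N_h$ and rank at most $r$ satisfies
\begin{equation}\label{eq:hyp}
P\bigl\{s:\ P(s)>e^LQ(s)\bigr\}\le2\epsilon_0,
\end{equation}
then $L\ge cN/(\Omega N_h^2)$.
\end{proposition}

This implies Theorem~\ref{th:main}(a). Indeed $\EE_P[\log(P/Q)]_+\le\KL(P\Vert Q)+1$, so~(\ref{eq:hyp}) holds with $L=(\KL(P\Vert Q)+1)/\epsilon_0$ by Markov's inequality.
If the total variation distance is at most $\epsilon_0$, it holds with $L=1$.

We first show that a product law which gives reasonable weight to a data point must have nearly the right fields. For $T\ge1$ define
\[
\psi(t)=\min(t^2,|t|,T),\qquad\Psi(v)=\sum_i\psi(v_i).
\]

\begin{lemma}\label{lem:chernoff}
Let $\lambda=1/(2T)$. For $z\in K$ and any $g\in\R^N$,
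\[
\EE_{P_z}\bigl(P[g]/P_z\bigr)^\lambda\le\exp\bigl[-c\lambda\Psi\bigl(g-h(z)\bigr)\bigr],
\]
with $c$ independent of $T$.
\end{lemma}

\begin{proof}
The expectation factorizes. Let $\varrho$ be the likelihood ratio of spin $i$ and let $v=g_i-h_i(z)$.
Since $\EE\varrho=1$, we have $1-\EE\varrho^\lambda=\EE[\lambda\varrho+1-\lambda-\varrho^\lambda]$, and the integrand is nonnegative.
Keep only the spin value opposite to the sign of $v$. If its probability is $w\in[c,1-c]$, then $\varrho=e^{-u}$ there, with
\[
u=\log\bigl(w+(1-w)e^{2|v|}\bigr)\ge2(1-w)|v|.
\]
The integrand equals $\chi(u)=\lambda e^{-u}+1-\lambda-e^{-\lambda u}$. Now $\chi(0)=0$, and $\chi'(u)=\lambda e^{-\lambda u}(1-e^{-(1-\lambda)u})$ is nonnegative and at least $c\lambda\min(u,1)$ for $u\le T$.
Hence $\chi(u)\ge c\lambda\psi(u)$, and $\EE\varrho^\lambda\le1-c\lambda\psi(v)$.
\end{proof}

\paragraph*{Scales.}\textemdash~To prove Proposition~\ref{prop:lower}, let $c_0$ be a small constant, chosen last. The constants $c,C,\epsilon_0$ below do not depend on it. Put
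\[
\delta=\frac{c_0}{N_h\sqrt\Omega},\qquad T=N\delta^2,\qquad\Lambda=T\Omega .
\]
We assume $L\le c_0T$ and derive a contradiction. Then $T\ge1$ and $N_h\le\sqrt N$, and
\begin{equation}\label{eq:scales}
\delta\Omega\le c_0,\qquad\log N\le\Lambda\le N .
\end{equation}
The bound $\log N\le\Lambda$ is clear if $\Omega=r\log N$. If $\Omega=N_h$, it follows from $\Lambda^3\ge TN_h^3=c_0^2N$.

A bar will denote clipping to $[-T,T]$, entry by entry. If $\Psi(v)\le C\Lambda$, then
\begin{equation}\label{eq:norms}
\#\{i:|v_i|>T\}\le C\Omega,\qquad|\bar v|\le CT\sqrt\Omega,\qquad\delta\Vert\bar v\Vert_1\le CT\sqrt\Omega .
\end{equation}
Here we used $|\bar v|^2\le T\Psi(v)$ and $\Vert\bar v\Vert_1\le\Psi(v)+\sqrt{N\Psi(v)}\le CN\delta\sqrt\Omega$.

\paragraph*{Coupling.}\textemdash~Work in a chart of $\M$, and choose a closed cube $U$ such that $\nu\ge c$ on a neighbourhood of $U$.
Draw $z$ uniformly in $U$ and let $z'=z+\delta\mathsf e$, where $\mathsf e$ is the first coordinate vector. With independent $u_i$ uniform on $[-1,1]$, set
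\[
s_i=\sgn\bigl(m_i(z)-u_i\bigr),\qquad s'_i=\sgn\bigl(m_i(z')-u_i\bigr).
\]
The laws of $(z,s)$ and $(z',s')$ are at most $C$ times the joint law of the data.
Given $z$ and either one of $s,s'$, the spins differ independently, each with probability at most $C\delta$.
We write $\Delta s=s'-s$, $\Delta m=m(z')-m(z)$ and $\Delta h=h(z')-h(z)$.

Let $W_j$ be the $j$th column of $W$ and $x_j(s)=W_j\cdot s-\theta_j$. With further independent variables $\xi_j$ of distribution function $(1+\tanh t)/2$, set
\[
\sigma_j=\sgn\bigl(x_j(s)+\xi_j\bigr),\qquad\sigma'_j=\sgn\bigl(x_j(s')+\xi_j\bigr).
\]
Then $\sigma$ has conditional law $Q(\cdot\,|s)$, and likewise for $\sigma'$.
For a hidden state $\tau$ we have $Q(s|\tau)=P[h^\tau](s)$ with $h^\tau=W\tau-\eta$, and we put $m^\tau=\tanh h^\tau$.

We say that a statement holds \emph{typically} if it fails with probability at most $1/100$. Fewer than $50$ such statements are used, so they hold together with probability at least $1/2$, and we argue on that event.
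For small $\epsilon_0$, (\ref{eq:hyp}) shows that typically $Q(s)\ge e^{-L}P(s)$.

\paragraph*{Step 1: hidden fields are close to data fields.}\textemdash~Let $\sigma^j$ be $\sigma$ with unit $j$ reversed.
Given $\xi$, let $\mathcal S$ be the set of all states $\sigma,\sigma^1,\dots,\sigma^{N_h}$ obtained as $s$ ranges over $\{\pm1\}^N$.
Since $N_h$ hyperplanes cut $\R^r$ into at most $(N_h+1)^r$ cells, almost surely $|\mathcal S|\le\min(2^{N_h},(N_h+1)^{r+1})\le e^{C\Omega}$.
The set $\mathcal S$ is independent of $(z,s)$. Lemma~\ref{lem:chernoff}, Markov's inequality and a union bound show that typically
\begin{equation}\label{eq:union}
c\Psi\bigl(h^\tau-h(z)\bigr)\le\log\frac{P_z(s)}{Q(s|\tau)}+C\Lambda\qquad\text{for all }\tau\in\mathcal S .
\end{equation}

For each of the choices $\tau=\sigma,\sigma^1,\dots,\sigma^{N_h}$, the ratio $Q(\tau)/Q(\sigma|s)$ has mean $1$ given $s$. So typically all these ratios are at most $100(N_h+1)$.
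Also $Q(\sigma^j|s)\ge e^{-2|x_j(s)|}Q(\sigma|s)$, and $Q(s)\ge ce^{-L}N^{-d}P_z(s)$ by~(\ref{eq:ball}).
We insert these bounds in $Q(s|\tau)=Q(s)Q(\tau|s)/Q(\tau)$ and use~(\ref{eq:scales}) and~(\ref{eq:union}). With $v=h^\sigma-h(z)$, this gives
\begin{equation}\label{eq:step1}
\Psi(v)\le C\Lambda,\qquad\Psi(W_j)\le C\bigl(\Lambda+|x_j(s)|\bigr)\quad\text{for all }j .
\end{equation}
For the second bound, note that $\pm W_j$ is half the difference of $v$ and $h^{\sigma^j}-h(z)$, and that $\psi((t-t')/2)\le\psi(t)+\psi(t')$.
In the same way $v'=h^{\sigma'}-h(z')$ satisfies $\Psi(v')\le C\Lambda$.

\paragraph*{Step 2: the hidden layer must move.}\textemdash~Define
\[
X_j=(\sigma'_j-\sigma_j)\,W_j\cdot\Delta s=2|W_j\cdot\Delta s|\,\ind[\sigma_j\ne\sigma'_j],
\qquad
X=\sum_jX_j=\Delta h\cdot\Delta s+v'\cdot\Delta s-v\cdot\Delta s .
\]
We claim that, for small $c_0$,
\begin{equation}\label{eq:step2}
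cT\le X\le CT .
\end{equation}
Given $z$, the term $\Delta h\cdot\Delta s$ has mean of order $T$ by~(\ref{eq:metric}), and variance at most $CN\delta^3\le Cc_0T^2$.
It is therefore enough to show $|v\cdot\Delta s|\le C\sqrt{c_0}\,T$, since the same argument applies to $v'$ with $s$ and $s'$ exchanged. Below, $m=m(z)$.

First condition on $(z,s,\xi)$. By~(\ref{eq:norms}), the probability that some spin with $|v_i|>T$ changes is at most $C\delta\Omega\le Cc_0$.
The variance of $\bar v\cdot\Delta s$ is at most $C\delta|\bar v|^2\le Cc_0T^2$.
The conditional mean of $\Delta s_i$ is $\Delta m_i+\beta_i(s_i-m_i)$, where $\beta_i=O(\delta)$ depends only on $z$. So typically
\[
v\cdot\Delta s=\bar v\cdot\Delta m+\sum_i\bar v_i\beta_i(s_i-m_i)+O(\sqrt{c_0}\,T).
\]
Given $(z,\xi)$, the vector $v$ takes at most $|\mathcal S|$ values. By Hoeffding's inequality and a union bound, the sum over $i$ is typically $O(\delta|\bar v|\sqrt\Omega)=O(c_0T)$.

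Next, Taylor's formula and the boundedness of $\tanh$ give
\[
\Delta m_i=(1-m_i^2)\Delta h_i+O(\delta^2),\qquad m_i^\sigma-m_i=(1-m_i^2)\bar v_i+O\bigl(\psi(v_i)\bigr).
\]
Consequently
\[
\bar v\cdot\Delta m=\Delta h\cdot(m^\sigma-m)+O\bigl(\delta^2\Vert\bar v\Vert_1+\delta\Psi(v)\bigr)=\Delta h\cdot(m^\sigma-m)+O(c_0T).
\]

Finally, with $p=1$ in Lemma~\ref{lem:Y},
\[
|\Delta h\cdot(m^\sigma-m)|\le C\sqrt T\,\bigl[Y(s-m)+Y(s-m^\sigma)\bigr].
\]
Typically $Y(s-m)\le C$. Under the law $Q(s,\sigma)$, the spins are independent given $\sigma$, with mean $m^\sigma$. So the event $Y(s-m^\sigma)^2>CL$ has $Q$-probability at most $e^{-L}/100$.
Our pair $(s,\sigma)$ has law $P(s)Q(\sigma|s)$, which is at most $e^LQ(s,\sigma)$ on the event $Q(s)\ge e^{-L}P(s)$.
On that event we thus typically have $Y(s-m^\sigma)\le C\sqrt L\le C\sqrt{c_0T}$. This proves~(\ref{eq:step2}).

\paragraph*{Step 3: the units that flip have few large weights.}\textemdash~Typically $\max_j|\xi_j|\le\log N$.
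If $\sigma_j\ne\sigma'_j$, then $|x_j(s)+\xi_j|\le|W_j\cdot\Delta s|\le X$. By~(\ref{eq:step1}) and~(\ref{eq:step2}), $j$ then belongs to the deterministic set $\mathcal J=\{j:\Psi(W_j)\le C\Lambda\}$.
So with probability at least $1/2$ we have $\sum_{j\in\mathcal J}X_j\ge cT$, and therefore
\begin{equation}\label{eq:need}
\sum_{j\in\mathcal J}\EE\min(X_j,2T)\ge cT .
\end{equation}

\paragraph*{Step 4: the contribution of one unit.}\textemdash~This step is an analogue of the classical bound $\sqrt k$ on the total influence of a threshold function of $k$ variables~\cite{ODonnell}. Expectations here are over the whole probability space.
Fix $j\in\mathcal J$ and let $G$ be $W_j\cdot\Delta s$ clipped to $[-T,T]$. Then
\[
\min(X_j,2T)=(\sigma'_j-\sigma_j)\,G .
\]
Changing the single coordinate $\Delta s_i$ changes $G$ by at most $4|\bar W_{ij}|$. We use this twice.

First fix $z$. Under either value of $s_i$, $\Delta s_i$ vanishes with probability $1-O(\delta)$. So reversing $s_i$ changes $\EE[G|z,s]$ by $O(\delta|\bar W_{ij}|)$.
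By the Efron-Stein inequality, $\EE[G|z,s]$ has standard deviation $O(\delta|\bar W_j|)$, and the same holds for $\EE[G|z,s']$.
Put $a(z)=\EE_{P_z}\tanh x_j(s)$ and $g(z)=\EE[G|z]$. Conditioning on $s$ in the term $\sigma_jG$ and on $s'$ in the term $\sigma'_jG$ gives
\[
\EE\bigl[(\sigma'_j-\sigma_j)G\,\big|\,z\bigr]=\bigl(a(z+\delta\mathsf e)-a(z)\bigr)g(z)+O(\delta|\bar W_j|).
\]

Second, $\Delta s_i$ equals $\pm2$ with probability $(\pm\Delta m_i)_+/2$ and is zero otherwise. When $z$ is shifted by $\delta\mathsf e$, $\Delta m_i$ changes by $O(\delta^2)$.
Hence $|g(z-\delta\mathsf e)-g(z)|\le C\delta^2\Vert\bar W_j\Vert_1$.

Now average over $z\in U$, and move the shift from $a$ to $g$ by a change of variables. Since $|a|\le1$ and $|g|\le T$, the boundary terms are $O(\delta T)$. With~(\ref{eq:norms}) we obtain
\[
\EE\min(X_j,2T)\le C\bigl(\delta T+\delta^2\Vert\bar W_j\Vert_1+\delta|\bar W_j|\bigr)\le CT\delta\sqrt\Omega=\frac{Cc_0T}{N_h}.
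\]
Summing over $j\in\mathcal J$ contradicts~(\ref{eq:need}) when $c_0$ is small. Hence $L>c_0T=c_0^3N/(\Omega N_h^2)$, which proves Proposition~\ref{prop:lower}.\qed

\section{Pilot spins and ridge polynomials}\label{app:tools}

Let $\soft(t)=\log(1+e^t)$, which differs from $\log\cosh(t/2)$ by an affine function.
Let $\Cl(n,r)$ be the closure, among functions on $\{\pm1\}^N$, of the set of sums $\ell_0+\sum_{j=1}^n\soft(\ell_j)$, where the $\ell_j$ are affine and the linear parts of $\ell_1,\dots,\ell_n$ span a space of dimension at most $r$.
Both parameters add when functions are added. By continuity, every $F\in\Cl(N_h,r)$ satisfies
\begin{equation}\label{eq:var}
\Er(N_h,r)\le\EE_P[\log P-F]+\log\sum_se^{F(s)} .
\end{equation}

The next lemma lets an integer linear form switch between machines. Related constructions for functions of an integer linear form appear in~\cite{Martens,GuHuYa,ReCo}.

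\begin{lemma}\label{lem:switch}
Let $g(s)$ be a linear form with integer coefficients that involves at most $k$ spins, and suppose $|g|\le M$ for an integer $M$. Let $t$ range over the integers in $[-M,M]$.

(i) For any affine functions $\ell_t$, the function $s\mapsto\ell_{g(s)}(s)$ is in $\Cl(2M+k,2M+k)$.

(ii) For any $F_t\in\Cl(n,r)$, the function $s\mapsto F_{g(s)}(s)$ is in $\Cl\bigl((2M+1)(n+1)+k,\,(2M+1)(r+1)+k\bigr)$.
\end{lemma}

\begin{proof}
For affine $\ell$, as $\lambda\to\infty$,
\[
\soft(\lambda s_i+2\ell)-\lambda(1+s_i)/2-\ell\ \longrightarrow\ s_i\ell .
\]
So $s_i\ell\in\Cl(1,1)$, and every real multiple of $(g+M)^2$ is in $\Cl(k,k)$. For real $t$ we also have
\begin{equation}\label{eq:gate}
\soft\bigl(\lambda(g-t)+\ell\bigr)-\lambda(g-t)_+\ \longrightarrow\ \ell\,\ind[g>t]+\soft(\ell)\,\ind[g=t].
\end{equation}

For (i), sum~(\ref{eq:gate}) over the $2M$ half-integers $t\in(-M,M)$, with $\ell=\ell_{t+1/2}-\ell_{t-1/2}$.
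The subtracted terms add up to $\lambda(g+M)^2/2$, so the left side is in $\Cl(2M+k,2M+k)$. The right side is $\ell_g-\ell_{-M}$.

For (ii), we may assume that each $F_t$ is a finite sum as in the definition of $\Cl$. Apply~(\ref{eq:gate}) with the integer $t$ to each unit $\soft(\ell)$ of $F_t$.
The unwanted terms $\lambda(g-t)_+$ and $\ell\,\ind[g>t]$ are affine in $s$ for each value of $g$. A single application of (i) removes all of them and supplies the affine parts of the $F_t$.
\end{proof}

Pilots are chosen by random sampling, as in Maurey's empirical method~\cite{Pisier}.
Given $e\in[-1,1]^N$, draw $k$ independent pairs $(i_l,\varepsilon_l)$, where $i_l$ is a uniform site and $\varepsilon_l=\pm1$ has conditional mean $e_{i_l}$.
We call $g(s)=\sum_l\varepsilon_ls_{i_l}$ a \emph{pilot form of size $k$} for $e$. It satisfies the assumptions of Lemma~\ref{lem:switch} with $M=k$.
For every fixed $s$, Hoeffding's inequality gives
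\begin{equation}\label{eq:pilot}
\Pr\Bigl(\Bigl|\frac{g(s)}k-\frac{e\cdot s}N\Bigr|>\frac{\log N}{\sqrt k}\Bigr)\le2e^{-(\log N)^2/2}.
\end{equation}

We also use a standard fact on ridge polynomials~\cite{Pinkus}: for $l\le p$, the powers $(\omega\cdot w)^l$ with $\omega\in\{0,\dots,p\}^q$ span the homogeneous polynomials of degree $l$ on $\R^q$.
Indeed, a linear functional annihilating them gives a polynomial in $\omega$ of degree at most $p$ that vanishes on this grid, hence identically.

\begin{lemma}\label{lem:comb}
Fix $p,q$ and $0<\epsilon'<1/10$, and put $\gamma=N^{-\epsilon'}$ and $\rho=\gamma^4$.
Let $\Pi$ be a polynomial on $\R^q$ of degree at most $p$, without constant or linear terms.
Suppose that its quadratic part lies between $c\gamma|w|^2$ and $C|w|^2$, and that its coefficients of degree $l\ge3$ are $O(\rho^{l-2})$.
Let $n\ge1$ and $nN^{1/5}\le A\le N$. Then there is a function $H$ on $\R^q$, equal to an affine function plus $O(n)$ terms $\soft(\text{affine})$, such that
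\begin{align}
H(w)&\ge A\Pi(w)-CA/(\gamma n^2)-o(1)&&\text{for }\Vert w\Vert_\infty\le1,\label{eq:H1}\\
H(w)&\le A\Pi(w)+o(1)&&\text{for }|w|\le\gamma^{-2},\label{eq:H2}\\
|H(w)|&\le CA(1+|w|)&&\text{for all }w.\label{eq:H3}
\end{align}
\end{lemma}

\begin{proof}
Expand the terms of degree at least $3$ along the grid directions $\omega$. Add $c'\gamma(\omega\cdot w)^2$ in each of these directions and subtract the total from the quadratic part.
For small $c'$, the remaining quadratic form is at least $c\gamma|w|^2/2$, and we diagonalize it in an orthonormal basis.
This writes $\Pi$ as a sum of boundedly many terms $\phi(\omega\cdot w)$ with
\[
\Vert\omega\Vert_1\le C_1,\qquad\phi(t)=\phi_2t^2+\sum_{l=3}^pO(\rho^{l-2})\,t^l,\qquad c\gamma\le\phi_2\le C .
\]
We treat each term separately. On the interval $I=\{|t|\le2C_1\gamma^{-2}\}$ we have $\phi''=2\phi_2+O(\gamma^2)$, and all higher derivatives are bounded.

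Let $a=A/n\ge N^{1/5}$. Let $\xi$ be a standard logistic variable, so that $\soft(t)=\EE(t+\xi)_+$.
Inverting the moment series of $\xi$ gives a polynomial
\[
\phi_*=\phi+\sum_{1\le l\le p/2}c_l\,a^{-2l}\phi^{(2l)}\qquad\text{with}\qquad\EE\,\phi_*(t+\xi/a)=\phi(t),
\]
where the $c_l$ are absolute constants. Then $c\gamma\le\phi_*''\le C$ on $I$.

Take the tangent to $A\phi_*$ at $-2C_1$, and then the successive tangents whose slopes increase by exactly $a$, as long as the contact point stays in $[-2C_1,2C_1]$.
There are $O(A/a)=O(n)$ of them. Their maximum $f$ satisfies $f\le A\phi_*$ on $I$ and $|f(t)|\le CA(1+|t|)$ everywhere.
Every $t\in[-2C_1,2C_1]$ is within $Ca/(\gamma A)$ of a contact point whose slope differs from that at $t$ by at most $a$. So on this interval
\[
A\phi_*-f\le Ca^2/(\gamma A)=CA/(\gamma n^2).
\]

The function $f$ is affine plus $\sum_ja(t-t_j)_+$. Hence $\EE f(t+\xi/a)$ is affine plus $\sum_j\soft(a(t-t_j))$, and we use it in place of $A\phi(t)=A\,\EE\,\phi_*(t+\xi/a)$.
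For $|t|\le C_1\gamma^{-2}$, the event $|\xi|>C_1a$ contributes $o(1)$ to both expectations, because $\xi$ has exponential tails and $a\ge N^{1/5}$. The three bounds follow.
\end{proof}

\section{Construction of the machine}\label{app:upper}

\paragraph*{Parameters.}\textemdash~In Theorem~\ref{th:main}(b) we may assume $\epsilon\le1/10$. It suffices to prove
\begin{equation}\label{eq:goal}
\Er(N_h,r)\le\frac{N^{1+\epsilon/2}}{rN_h^2}+o(1)\qquad\text{when }N^\epsilon\le r\le N_h\text{ and }rN_h^2\le4N^{1+\epsilon}.
\end{equation}
Indeed $\Er$ is nonincreasing in both arguments, and a larger pair can be decreased within the range $N^\epsilon\le r\le N_h$ until $N^{1+\epsilon}\le rN_h^2\le4N^{1+\epsilon}$.
With $q_0$ from Lemma~\ref{lem:pi}, which does not depend on $\epsilon$, set
\begin{gather*}
\epsilon'=\frac{\epsilon}{200q_0},\qquad\gamma=N^{-\epsilon'},\qquad\rho=\gamma^4,\qquad p=\lceil1/\epsilon'\rceil,\\
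k=\lfloor rN^{-\epsilon/10}\rfloor,\qquad n=\lfloor N_hN^{-\epsilon/10}\rfloor,\qquad\kappa=\frac{(\log N)^2}{\sqrt k},\qquad A=N\kappa^2 .
\end{gather*}
Then $N\gamma^{p+1}\to0$ and $\kappa\le\rho/2$. Also $A/n\ge N/(rN_h)\ge N^{1/5}$, because $rN_h\le(rN_h^2)^{2/3}$.
From now on $Y$ is defined with this value of $p$.
We call an event \emph{overwhelming} if its complement has probability smaller than every power of $N$, when $z\sim\nu$, $s\sim P_z$, and all pilot forms are drawn independently.

\paragraph*{Selecting a patch.}\textemdash~Take pilot forms of size $k_0=\lceil\gamma^{-11}\rceil$ for $e_1,\dots,e_{q_0}$. Divided by $k_0$, they estimate $\pi(s)$.
Use them as balanced digits in base $2k_0+1$ to obtain a single integer form $g_0$ that determines all of them. Both $|g_0|$ and the number of spins it involves are at most $\Gamma=\lceil\gamma^{-12q_0}\rceil$.

To each value of $g_0$ assign a base point $z_0\in K$ for which $\pi(m(z_0))$ is closest to the estimate.
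By~(\ref{eq:pilot}), Hoeffding's inequality and Lemma~\ref{lem:pi}, the event
\begin{equation}\label{eq:patch}
|z_0-z|\le\gamma^5
\end{equation}
is overwhelming. We now build one machine for each base point. All estimates are uniform in $z_0$.

\paragraph*{Local potential.}\textemdash~Parametrize $\M$ near $z_0$ by the orthogonal projection $\zeta\in\R^d$ onto its tangent space, with $z_0$ at $\zeta=0$.
These charts have a uniform radius and uniformly bounded derivatives, and their images lie in $K'$. Introduce the collective variables
\[
x_\alpha(s)=\frac{1}{\alpha!\,N}\,\partial^\alpha_\zeta h\big|_{\zeta=0}\cdot\bigl(s-m(z_0)\bigr),\qquad1\le|\alpha|\le p .
\]
Their number is bounded. Write $x=(x',x'')$, where $x'$ collects those with $|\alpha|=1$.
Let $\Phi(\zeta)=\KL(P_{z_0}\Vert P_\zeta)/N$. Its Hessian $J$ at $0$ lies between two positive multiples of the identity, by~(\ref{eq:metric}).
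By~(\ref{eq:llr}) and Taylor's formula, for $|\zeta|\le\gamma$ and all $s$,
\begin{equation}\label{eq:taylor}
\log P_\zeta(s)=\log P_{z_0}(s)+N\Bigl[\sum_\alpha\zeta^\alpha x_\alpha-\Phi(\zeta)\Bigr]+o(1).
\end{equation}
For $x$ and $\zeta$ in small fixed balls, the bracket is uniformly concave in $\zeta$.
By the implicit function theorem its maximizer is $O(|x|)$, and its maximum $V_0(x)$ has uniformly bounded derivatives of each order, with
\[
V_0(x)=\tfrac12\,x'\cdot J^{-1}x'+O(|x|^3).
\]

Let $\nu_N$ be $1/N$ plus the square root of the modulus of continuity of $\nu$ on $K'$ at scale $2\gamma$.
Then $\nu_N\to0$, and $\nu+\nu_N$ varies by a factor $1+o(1)$ over $|\zeta|\le\gamma$.
On this ball the volume element is $1+o(1)$ and, if $|x|\le\gamma^2$, the Hessian of the bracket in~(\ref{eq:taylor}) is $-J+O(\gamma)$.
Since $N\gamma^2\to\infty$, Gaussian integration gives, uniformly over $s$ with $|x|\le\gamma^2$,
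\begin{equation}\label{eq:laplace}
P_{\rm loc}(s):=\int_{|\zeta|\le\gamma}\bigl(\nu(z')+\nu_N\bigr)P_{z'}(s)\,dz'=\bigl(1+o(1)\bigr)\,b\,P_{z_0}(s)\,e^{NV_0(x)},
\end{equation}
where $z'$ is the point with coordinate $\zeta$ and $b=(\nu(z_0)+\nu_N)(2\pi/N)^{d/2}(\det J)^{-1/2}$.

The quadratic part of $V_0$ is degenerate in $x''$, so Lemma~\ref{lem:comb} cannot yet be used. We add a small term that vanishes on the data manifold.
Let $\mu(\zeta)=\EE_{P_\zeta}x$. Its first $d$ components have Jacobian $J$ at $0$, so near $0$ the image of $\mu$ is a graph $x''=\Xi(x')$, where $\Xi(0)=0$ and $\Xi$ has uniformly bounded derivatives.
The residual $R(x)=x''-\Xi(x')$ vanishes at $\mu(\zeta)$. Hence, for $|x|\le\gamma^2$ and $|\zeta|\le\gamma$,
\begin{equation}\label{eq:res}
N|R(x)|^2\le CN|x-\mu(\zeta)|^2\le CY\bigl(s-m(z')\bigr)^2 .
\end{equation}
Let $V$ be the Taylor polynomial of degree $p$ at $0$ of $V_0+\gamma|R|^2$.
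It has bounded coefficients and no constant or linear term, and its quadratic part is at least $c\gamma|x|^2$. On the ball $|x|\le\gamma^2$ we therefore have
\begin{equation}\label{eq:V}
NV=NV_0+N\gamma|R|^2+o(1),\qquad\nabla^2V\ge c\gamma\,{\rm Id}.
\end{equation}

\paragraph*{Local machine.}\textemdash~Each $x_\alpha$ equals $C\,e\cdot s/N$ plus a constant, for some $e\in[-1,1]^N$. Replacing $e\cdot s/N$ by $g_\alpha/k$, with $g_\alpha$ a pilot form of size $k$, gives an estimate $\hat x_\alpha$.
Both $x$ and $\hat x$ are bounded. These pilots are independent of $s$ and $g_0$, so~(\ref{eq:pilot}) shows that $\Vert x-\hat x\Vert_\infty\le\kappa$ is overwhelming for the selected base point.

Put $w=(w',w'')=\bigl((x-\hat x)/\kappa,\ \hat x/\rho\bigr)$ and define the polynomial $\Pi$ by
\[
\kappa^2\Pi(w)=V(x)-V(\hat x)-\nabla V(\hat x)\cdot(x-\hat x)+\kappa^2|\hat x|^2/\rho^2 .
\]
Its quadratic part is that of $V$, evaluated at $w'$, plus $|w''|^2$.
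Every higher monomial has degree $l'\ge2$ in $w'$ and some degree $l''$ in $w''$, and its coefficient is $O(\kappa^{l'-2}\rho^{l''})=O(\rho^{l'+l''-2})$.
So Lemma~\ref{lem:comb} provides a function $H$. We set
\begin{equation}\label{eq:G}
G(s)=N\Bigl[V(\hat x)+\nabla V(\hat x)\cdot(x-\hat x)-\frac{\kappa^2|\hat x|^2}{\rho^2}\Bigr]+H(w)-N^2\sum_\alpha\ind\bigl[|\hat x_\alpha|>\rho\bigr].
\end{equation}
The first two terms are $O(N)$ for every $s$, by~(\ref{eq:H3}). When $\Vert\hat x\Vert_\infty\le\rho$,
\begin{equation}\label{eq:GV}
G-NV(x)=H(w)-A\Pi(w).
\end{equation}

The bracket in~(\ref{eq:G}) is a sum of boundedly many products of an affine function of $s$ with a polynomial in the $g_\alpha$.
Each such polynomial is a sum of boundedly many functions of integer forms $\sum_\alpha\omega_\alpha g_\alpha$, with $\omega_\alpha\in\{0,\dots,p\}$.
By Lemma~\ref{lem:switch}(i), the first and last terms of~(\ref{eq:G}) are in $\Cl(Ck,Ck)$.
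The term $H(w)$ is in $\Cl(Cn,C)$, because $w$ is affine in $s$.

Let $F(s)$ be $\log\bigl(bP_{z_0}(s)\bigr)+G(s)$, evaluated for the base point selected by $g_0(s)$.
Since $\log P_{z_0}$ is affine and $\Gamma=O(N^{0.06\epsilon})$, Lemma~\ref{lem:switch}(ii) gives
\[
F\in\Cl\bigl(C\Gamma(n+k),\,C\Gamma k\bigr)\subset\Cl(N_h,r).
\]
It remains to bound the two terms of~(\ref{eq:var}).

\paragraph*{Absence of spurious states.}\textemdash~We show that, for every draw of the pilots,
\begin{equation}\label{eq:Z}
\sum_se^{F(s)}\le1+o(1).
\end{equation}
Split the configurations into three classes, each $s$ being described by the variables of its own base point.

(1) $\Vert\hat x\Vert_\infty>\rho$. Then $G\le CN-N^2$, and these configurations contribute $o(1)$.

(2) $\Vert\hat x\Vert_\infty\le\rho$ and $|x|>\gamma^2$. Here $V(\hat x)=O(\rho^2)$ and $\nabla V(\hat x)=O(\rho)$. With~(\ref{eq:H3}) this gives $G\le CN\rho|x|\le CN\gamma^2|x|^2$.
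Since $N|x|^2\le CY(s-m(z_0))^2$, Lemma~\ref{lem:Y} bounds the contribution of one base point by
\[
b\,\EE_{P_{z_0}}\Bigl[e^{CN\gamma^2|x|^2}\,\ind[|x|>\gamma^2]\Bigr]\le Ce^{-cN\gamma^4}.
\]
The sum over at most $2\Gamma+1$ values of $g_0$ is $o(1)$.

(3) $\Vert\hat x\Vert_\infty\le\rho$ and $|x|\le\gamma^2$. We claim $H(w)\le A\Pi(w)+o(1)$. For $|w|\le\gamma^{-2}$ this is~(\ref{eq:H2}).
Otherwise $|w'|\ge|w|/2$, because $w''$ is bounded. Both $x$ and $\hat x$ lie in the ball where~(\ref{eq:V}) holds, so $\Pi(w)\ge c\gamma|w|^2\ge c\gamma^{-1}|w|$, and the claim follows from~(\ref{eq:H3}).
Combining~(\ref{eq:GV}), (\ref{eq:V}), (\ref{eq:laplace}) and~(\ref{eq:res}), we get
\[
e^{F(s)}\le\bigl(1+o(1)\bigr)P_{\rm loc}(s)\,e^{N\gamma|R(x)|^2}
\le\bigl(1+o(1)\bigr)\int_{K'}\bigl(\nu(z')+\nu_N\bigr)P_{z'}(s)\,e^{C\gamma Y(s-m(z'))^2}\,dz' .
\]
The right side does not depend on the base point. By Lemma~\ref{lem:Y} and Jensen's inequality, $\EE_{P_{z'}}e^{C\gamma Y^2}\le2^{C\gamma}$. So its sum over all $s$ is $1+o(1)$, which proves~(\ref{eq:Z}).

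\paragraph*{Fit on the data.}\textemdash~Consider the overwhelming event on which~(\ref{eq:patch}) holds, $Y(s-m(z))\le\log N$ and $\Vert x-\hat x\Vert_\infty\le\kappa$.
On it $|x|\le C\gamma^5\le\rho/2$, so $\Vert\hat x\Vert_\infty\le\rho$ and $\Vert w\Vert_\infty\le1$. By~(\ref{eq:H1}), (\ref{eq:GV}), (\ref{eq:V}) and~(\ref{eq:laplace}),
\[
F(s)\ge\log P_{\rm loc}(s)-CA/(\gamma n^2)-o(1).
\]
Every $z'\in K$ outside the patch $|\zeta|\le\gamma$ has $|z'-z|\ge\gamma/2$. For such points, (\ref{eq:llr}) and~(\ref{eq:metric}) give
\[
\log\frac{P_{z'}(s)}{P_z(s)}\le C\sqrt N\,|z'-z|\log N-cN|z'-z|^2\le-cN\gamma^2 .
\]
On the other hand $P_{\rm loc}(s)\ge cN^{-d-1}P_z(s)$ by~(\ref{eq:ball}). Hence $P(s)\le(1+o(1))P_{\rm loc}(s)$ on our event.

Off this event we use $|\log P-F|\le CN^2$, which contributes $o(1)$ to the mean. So the average of $\EE_P[\log P-F]$ over the pilots is at most
\[
\frac{CA}{\gamma n^2}+o(1)\le\frac{CN^{1+0.3\epsilon+\epsilon'}(\log N)^4}{rN_h^2}+o(1)\le\frac{N^{1+\epsilon/2}}{rN_h^2}+o(1).
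\]
Fix a draw of the pilots that does at least as well as the average. Then~(\ref{eq:var}) and~(\ref{eq:Z}) give~(\ref{eq:goal}), and Theorem~\ref{th:main}(b) follows.\qed

\section{The one dimensional case}\label{app:1d}

The lower bound of Proposition~\ref{prop:1d} follows from~(\ref{eq:lower}), since $N/N_h^3\ge N^{1/4}$.
For the upper bound we may assume $N_h\ge7$, because the uniform distribution gives $\Er\le N\log2$. Let $k=\lfloor N_h/7\rfloor$ and
\[
f=\frac{\#\{i:s_i=1\}}N,\qquad\hat f=\frac{1+\#\{i\le k:s_i=1\}}{k+2},\qquad F_*=N\bigl[f\log f+(1-f)\log(1-f)\bigr].
\]
We have $P(s)\le\sup_{z\in\R}P_z(s)=e^{F_*(s)}$. Also $\sum_se^{F_*(s)}\le N+1$, because each value of $f$ contributes a binomial probability.

Let $\varphi_k\le\varphi$ be the maximum of the tangents to $\varphi(t)=t\log t$ at the points $1+y_j/\sqrt k$, where $y_j=j/(k-|j|)$, $|j|<k$ and $|y_j|\le\sqrt k/2$. We claim that for $t=1+y/\sqrt k\ge0$,
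\begin{equation}\label{eq:tangent}
\varphi(t)-\varphi_k(t)\le C(1+y^6)/k^3 .
\end{equation}
Suppose first that $|y|\le\sqrt k/2$. Since $1/(1+|y_j|)=1-|j|/k$, some $y_j$ between $0$ and $y$ satisfies $|y-y_j|\le(1+|y|)^2/k$. As $\varphi''\le2$ on $[1/2,3/2]$, (\ref{eq:tangent}) follows.
If $|y|>\sqrt k/2$, the tangent at $1$ gives $\varphi-\varphi_k\le(t-1)^2=y^2/k\le16y^6/k^3$.

Replace $\varphi$ by $\varphi_k$ in~(\ref{eq:fan}), and do the same for the pair $(1-f,1-\hat f)$. This turns $F_*$ into a function $F_0\le F_*$.
The variable $y=\sqrt k\,(f-\hat f)/\hat f$ has bounded sixth moment under $P$. Indeed $\sqrt k\,(f-\hat f)$ has bounded moments by Hoeffding's inequality, $\hat f\ge1/(k+2)$ always, and $\hat f\ge c$ outside an event of probability $Ce^{-ck}$.
The same holds for the second pair, so~(\ref{eq:tangent}) yields $\EE_P[F_*-F_0]\le CN/k^3$.

By Lemma~\ref{lem:switch}(i) with $g=s_1+\dots+s_k$, the function $N[f\log\hat f+(1-f)\log(1-\hat f)]$ is in $\Cl(3k,3k)$.
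Since $\hat f\,(f/\hat f-t)_+=(f-t\hat f)_+$, the rest of $F_0$ is an affine function plus at most $4k$ positive parts of affine functions.
Replacing each positive part by $\soft$ gives $F\in\Cl(7k,7k)$ with $F_0\le F\le F_0+4k\log2$. By~(\ref{eq:var}),
\[
\Er(N_h,N_h)\le CN/k^3+4k\log2+\log(N+1),
\]
which is $O(N/N_h^3)$ for $N_h\le N^{1/4}$.\qed

\end{document}
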